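\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The value of a reinsurance game in the classical risk model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider the zero-sum game of Enzi and Thonhauser, in which two insurers with compound Poisson claims steer the difference of their surpluses by reinsurance until it leaves an interval. We prove that the upper and lower values agree at every interior point under two conditions. The length of the interval has to avoid a countable set, and if the insurers' largest (or smallest) net premiums coincide, the treaties attaining them have to retain claims without positive atoms. For continuous claim distributions, both conditions hold for proportional reinsurance and for unrestricted excess of loss reinsurance priced by the expectation principle. Under these conditions the value is the unique continuous viscosity solution of a boundary value problem that involves only the given data, both players have $\varepsilon$-optimal feedback rules, and a finite difference scheme converges. For increasing running rewards with compatible constant exit payoffs, the value exists without either condition. An example shows that for an exceptional length the game can fail to have a value, although Isaacs' condition holds.

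\section{Introduction}
A zero-sum differential game has a value if it does not matter which player may react to the other. For stochastic differential games, \citet{FS} derived this from Isaacs' condition and a uniqueness theorem for viscosity solutions. When the game ends at an exit time, uniqueness also depends on what happens at the boundary. Among deterministic games, \citet{BCQ} treated state constraints and \citet{BMZ} exit costs, in both cases for players who control separate states and can steer them at the boundary. \citet{Kol} obtained a value in feedback strategies under the assumption that the associated Dirichlet problem is solvable.

In insurance, exit games describe the competition for a lead in surplus. \citet{TZ} studied such a game in a diffusion approximation. \citet{ET} formulated it for the classical risk model, where the state is a piecewise deterministic process with controlled drift and controlled jumps. Their main theorems state that the upper and the lower value are viscosity solutions of Bellman--Isaacs equations, and that a subsolution lies below a supersolution \emph{if it does so at both endpoints}. As they point out, the values at the endpoints are not known in advance. Their results therefore do not show that the two values are equal, and they do not identify either value from the data of the model.

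We settle both questions under two conditions on the atoms of the retained claims, called (A1) and (A2) below. For given treaties and reinsurance prices, these exclude at most two values of the difference of the gross premiums and countably many lengths of the interval. They hold in all numerical examples of \citet{ET}. Our main result, Theorem~\ref{thm:main}, then gives a value at every interior point, a comparison principle that presupposes no ordering at the endpoints, and $\varepsilon$-optimal feedback rules. No controllability is needed, so two identical insurers are covered. For a class of monotone performance functionals, Theorem~\ref{thm:mono} gives a value without (A1) and (A2). Some condition is necessary in general: Section~\ref{sec:novalue} contains a game within the assumptions of \citet{ET} that has no value at any interior point.

We use boundary conditions in the sense of \citet{Ishii}. For integro-differential equations these were studied by \citet{BCI}, and by \citet{Topp}, who treats Bellman equations under conditions on the drift at the boundary. Here the Hamiltonian is not convex, and atoms of the retained claims can make it discontinuous. We adapt the inward shift of \citet{Soner} and the construction of feedback rules from a sup-convolution, see \citet{KS} and \citet{Sub}. The additional point is that the shift used at an endpoint must also be used wherever an atom of the jumps into that endpoint makes the Hamiltonian discontinuous. The two endpoints can impose conflicting demands, and this produces the exceptional lengths. Freezing the jump term to obtain a contraction goes back to the theory in \citet{Davis}. The monotone case builds on the delay argument of \citet{Fri} and on product formulas as in \citet{Sou}.

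Section 2 describes the game and our conditions. Section 3 studies the Bellman--Isaacs operator and regularizes its subsolutions. Section 4 constructs a solution and proves that the value exists. Section 5 contains a convergence theorem for a numerical scheme and two counterexamples.

\section{Model setup}
\subsection{The insurance model}
For $i=1,2$, insurer $i$ receives claims at the jump times $T^i_j$ of a Poisson process $N^i$ with intensity $\lambda_i>0$. The claim sizes $Y^i_j$ are copies of a positive random variable $Y^i$ with arbitrary distribution. All these objects are independent, and $\{\mathcal F_t\}$ is the completed filtration of the claims.

Insurer $i$ chooses treaties from a compact metric space $A_i$. Under treaty $u$ it earns the net premium $c_i(u)$ and pays $r_i(y,u)\in[0,y]$ of a claim of size $y$. The function $c_i$ is continuous, and $r_i$ is Borel and continuous in $u$. We write $R_i(u)=r_i(Y^i,u)$ for the retained claim. The set $\mathcal U_i$ of controls consists of the predictable $A_i$-valued processes $u_i=(u^i_t)$. The difference of the surpluses is
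\[
X_t=x+\int_0^t\bigl(c_1(u^1_s)-c_2(u^2_s)\bigr)\dd s
-\sum_{j=1}^{N^1_t}r_1(Y^1_j,u^1_{T^1_j})+\sum_{j=1}^{N^2_t}r_2(Y^2_j,u^2_{T^2_j}).
\]

We use two standard facts, see \citet{Bre} and \citet{Davis}. First, given $\mathcal F_t$, a control is a deterministic Borel function of time up to and including the next claim. Second, the compensation formula
\[
\E\sum_j Z_{T^i_j}(Y^i_j)=\lambda_i\,\E\int_0^\infty\!\!\int Z_t(y)\,\Prob(Y^i\in\mathrm dy)\dd t
\]
holds for predictable $Z$ which are nonnegative or integrable. In particular, controls that agree $\mathrm dt\otimes\Prob$-a.e.\ on $[0,t]$ produce almost surely the same path there. We then write $u\approx\tilde u$ on $[0,t]$.

\subsection{The game}
Fix $a<b$ and $\delta>0$, and put $\lambda=\lambda_1+\lambda_2$, $q=\delta+\lambda$ and $\tau=\inf\{t\ge0:X_t\notin[a,b]\}$. Player 1 maximizes and player 2 minimizes
\[
J^{u_1u_2}(x)=\E_x\Bigl[\int_0^\tau e^{-\delta t}\zeta(X_t)\dd t+e^{-\delta\tau}h(X_\tau)\Bigr],
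\]
where the last term is zero if $\tau=\infty$. Here $\zeta\in C[a,b]$. The function $h:\R\setminus(a,b)\to\R$ is nondecreasing and uniformly continuous, with $\E|h(a-Y^1)|+\E|h(b+Y^2)|<\infty$.

\begin{definition}
A \emph{strategy} of player 1 is a map $\alpha:\mathcal U_2\to\mathcal U_1$ such that, for every $t$, $u\approx\tilde u$ on $[0,t]$ implies $\alpha[u]\approx\alpha[\tilde u]$ on $[0,t]$. It is \emph{delayed} if there is $\Delta>0$ such that, for $k=0,1,\dots$, $u\approx\tilde u$ on $[0,k\Delta]$ implies $\alpha[u]\approx\alpha[\tilde u]$ on $[0,(k+1)\Delta]$. The same terms apply to player 2, and $\Gamma_i$ is the set of strategies of player $i$.
\end{definition}

The lower and upper values are
\[
\underline V(x)=\inf_{\beta\in\Gamma_2}\sup_{u_1\in\mathcal U_1}J^{u_1\beta[u_1]}(x),\qquad
\overline V(x)=\sup_{\alpha\in\Gamma_1}\inf_{u_2\in\mathcal U_2}J^{\alpha[u_2]u_2}(x).
\]
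A \emph{sampled feedback} of player $i$ consists of $\Delta>0$ and a step function $f:\R\to A_i$ with finitely many steps. It prescribes the treaty $f(X_{k\Delta})$ on $(k\Delta,(k+1)\Delta]$, and so defines a delayed strategy for each initial point. A strategy of player 1 \emph{guarantees} $m$ at $x$ if it yields $J(x)\ge m$ against every control. For player 2 the inequality is reversed.

\begin{lemma}\label{lem:delay}
If a delayed strategy of player 1 guarantees $m$ at $x$, then $\underline V(x)$ and $\overline V(x)$ are at least $m$. If a delayed strategy of player 2 guarantees $m$, both are at most $m$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the strategy of player 1. The bound on $\overline V$ is immediate. Given $\beta\in\Gamma_2$, choose any $u^{(0)}\in\mathcal U_1$ and put $u^{(k+1)}=\alpha[\beta[u^{(k)}]]$. By induction $u^{(k+1)}\approx u^{(k)}$ on $[0,k\Delta]$. The control $u_1$ that equals $u^{(k+1)}$ on $(k\Delta,(k+1)\Delta]$ thus satisfies $u_1\approx\alpha[\beta[u_1]]$. Hence $J^{u_1\beta[u_1]}(x)\ge m$. The argument for player 2 is the same.
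\end{proof}

\begin{remark}
Our assumptions on the data are implied by those of \citet{ET}. We read their Definition 2.1 in the non-anticipative sense of \citet{FS}, on which it is based. None of their results is used below.
\end{remark}

\begin{remark}\label{rem:sym}
Replacing $X$, $[a,b]$, $\zeta$, $h$ by $-X$, $[-b,-a]$, $-\zeta(-\,\cdot)$, $-h(-\,\cdot)$ exchanges the players and preserves all our assumptions. We refer to this as symmetry.
\end{remark}

\subsection{Atoms of the retained claims}
A retained claim can have atoms even if $Y^i$ has none. They are harmless if a small change of the treaty moves them to either side.

\begin{definition}
The set $D_i$ of \emph{rigid atoms} consists of those $z>0$ for which one of the inequalities
\begin{equation}\label{eq:move}
\begin{aligned}
\limsup_{u'\to u}\Prob(R_i(u')<z)&\ge\Prob(R_i(u)\le z),\\
\liminf_{u'\to u}\Prob(R_i(u')\le z)&\le\Prob(R_i(u)<z)
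\end{aligned}
\end{equation}
fails for some $u\in A_i$. In these limits $u'=u$ is allowed. We put
\[
\mathcal R=\{z_1+z_2:\ z_1\in D_1\cup\{0\},\ z_2\in D_2\cup\{0\}\}.
\]
\end{definition}

\begin{lemma}
The set $\mathcal R$ is countable.
\end{lemma}
\begin{proof}
Fix a countable base of $A_i$. If the first inequality fails, some basic open set $O\ni u$ satisfies $\sup_O\Prob(R_i<z)<\sup_O\Prob(R_i\le z)$. Thus $z$ is a jump point of the monotone function $\sup_O\Prob(R_i\le\cdot\,)$. If the second fails, $z$ is likewise a jump point of some $\inf_O\Prob(R_i\le\cdot\,)$. There are countably many such functions, so $D_i$ is countable.
\end{proof}

Put $\overline\kappa=\max c_1-\max c_2$ and $\underline\kappa=\min c_1-\min c_2$. Our two conditions are the following.
\begin{itemize}
\item[(A1)] If $\overline\kappa=0$, then for $i=1,2$ and every maximizer $u$ of $c_i$, the law of $R_i(u)$ has no atom in $(0,b-a]$. If $\underline\kappa=0$, the same holds for the minimizers.
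\item[(A2)] $b-a\notin\mathcal R$.
\end{itemize}

\begin{remark}
Condition (A1) is void if $\overline\kappa\,\underline\kappa\ne0$. Now let the claim distributions be continuous. For proportional reinsurance, $R_i(u)=uY^i$ has no positive atoms, so both conditions hold for all premiums and intervals. For excess of loss reinsurance, $R_i(u)=\min(Y^i,u)$ with $A_i=[0,\infty]$, the only possible atom is $z=u$. Letting $u'\uparrow u$ and $u'\downarrow u$ gives \eqref{eq:move}, so (A2) always holds. Under the expectation principle the extreme premiums belong to $R_i=Y^i$ and $R_i=0$, so (A1) holds as well.
\end{remark}

\section{A-priori properties of the Bellman--Isaacs operator}
Put $a_1=a$ and $a_2=b$, so that the claims of player $i$ push the state towards $a_i$. For $v\in C[a,b]$, extend $v$ by $h$ beyond $a_i$. Then replace its value at $a_i$ by $\max\{v(a_i),h(a_i)\}$ to obtain $v_i^+$, and by the minimum to obtain $v_i^-$. For $x\in[a,b]$ and $p\in\R$ define
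\begin{align*}
I_1^\pm v(x,u)&=\lambda_1\E\,v_1^\pm(x-R_1(u)),&
H_1^\pm[v](x,p)&=\sup_{u\in A_1}\{c_1(u)p+I_1^\pm v(x,u)\},\\
I_2^\pm v(x,u)&=\lambda_2\E\,v_2^\pm(x+R_2(u)),&
H_2^\pm[v](x,p)&=\inf_{u\in A_2}\{-c_2(u)p+I_2^\pm v(x,u)\},
\end{align*}
and $H^\pm[v]=\zeta+H_1^\pm[v]+H_2^\pm[v]$. Clearly $H_i^-\le H_i^+$. Let $\kappa(p)=\overline\kappa p$ for $p\ge0$ and $\kappa(p)=\underline\kappa p$ for $p\le0$. All norms are supremum norms.

\begin{lemma}\label{lem:H}
Let $v,w\in C[a,b]$.
\begin{enumerate}[(i)]
\item $I_i^+v$ and $H_i^+[v]$ are jointly upper semicontinuous, and $I_i^-v$ and $H_i^-[v]$ are jointly lower semicontinuous. $H^\pm[v]$ is Lipschitz in $p$ with constant $\Lambda=\|c_1\|+\|c_2\|$. If $v\le w+m$ with $m\ge0$, then $H^\pm[v]\le H^\pm[w]+\lambda m$. For each $M$ there is $B=B(M)$ such that
\begin{equation}\label{eq:B}
|H^\pm[v](x,p)-\kappa(p)|\le B\qquad\text{whenever }\|v\|\le M.
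\end{equation}
\item $H^+[v](x,0)$ and $H^-[v](x,0)$ have a common limit as $x\uparrow b$, and also as $x\downarrow a$.
\item If $|x-a_i|\notin D_i\cup\{0\}$, then $H_i^+[v](x,\cdot)=H_i^-[v](x,\cdot)$.
\item Assume (A1) and let $y_n,y_n'\to x\ne a_i$ in $[a,b]$. If $\overline\kappa=0$ and $p_n\to\infty$, or if $\underline\kappa=0$ and $p_n\to-\infty$, then $H_i^+[v](y_n,p_n)-H_i^-[v](y_n',p_n)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $z=|x-a_i|$ and $j=v(a_i)-h(a_i)$. Subtracting a step of height $j$ from $v_i^\pm$ leaves a continuous function. Hence $I_i^+v(x,u)$ is the larger and $I_i^-v(x,u)$ the smaller of
\begin{equation}\label{eq:dec}
g(x,u)+\lambda_ij\,\Prob(R_i(u)\le z)\quad\text{and}\quad g(x,u)+\lambda_ij\,\Prob(R_i(u)<z),
\end{equation}
where $g$ is continuous on $[a,b]\times A_i$ by dominated convergence.

(i) By Fatou's lemma the first probability is upper and the second lower semicontinuous in $(z,u)$. Suprema and infima over the compact set $A_i$ preserve both properties. The remaining statements follow from the definitions.

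(ii) For $z<z'$ we have $\Prob(R_i(u)\le z)\le\Prob(R_i(u)<z')$. With a modulus of continuity $\omega$ of $g$, the inequality
\[
H_i^+[v](x,0)\le H_i^-[v](x',0)+\omega(|x-x'|)
\]
therefore holds either for all $x<x'$ or for all $x>x'$. Let $x$ and $x'$ tend to the endpoint one after the other, in the order that this permits. We get $\limsup H_i^+\le\liminf H_i^-$.

(iii) By \eqref{eq:move}, each expression in \eqref{eq:dec} at $u$ is a limit of the other expression along some sequence $u_n\to u$. Since $c_i$ is continuous, the two expressions lead to the same supremum and the same infimum.

(iv) Take $i=1$ and $p_n\to\infty$, and let $A^*$ be the set of maximizers of $c_1$. By (A1), $I_1^+v=I_1^-v$ on $\{x\}\times A^*$, so both are jointly continuous at these points. As they are bounded, almost optimal treaties in $H_1^\pm[v](y_n,p_n)$ accumulate only in $A^*$. Consequently
\[
H_1^\pm[v](y_n,p_n)-p_n\max c_1\longrightarrow\max_{u\in A^*}I_1^+v(x,u),
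\]
and the same holds for $y_n'$. The other cases are identical, with infima for $i=2$ and with minimizers of $c_i$ for $p_n\to-\infty$.
\end{proof}

We study the boundary value problem
\begin{equation}\label{eq:BI}
qv=H[v](x,v')\ \text{ in }(a,b),\qquad v=h\ \text{ outside }(a,b),
\end{equation}
in the following sense.

\begin{definition}\label{def:visc}
A function $v\in C[a,b]$ is a \emph{subsolution} of \eqref{eq:BI} if
\[
qv(x)\le H^+[v](x,\varphi'(x))
\]
whenever $\varphi$ is $C^2$ near $x$, $v-\varphi$ has a local maximum relative to $[a,b]$ at $x$, and either $x\in(a,b)$ or $x$ is an endpoint with $v(x)>h(x)$. It is a \emph{supersolution} if $qv(x)\ge H^-[v](x,\varphi'(x))$ at every local minimum point $x$ that lies in $(a,b)$ or is an endpoint with $v(x)<h(x)$. A \emph{viscosity solution} has both properties.
\end{definition}

\begin{remark}
The two controls enter separate summands, so Isaacs' condition holds and the upper and lower equations of \citet{ET} are the same. Their left-hand side lies between $H^-[v]-qv$ and $H^+[v]-qv$. If there are no rigid atoms, all three agree on $(a,b)$. The condition at the endpoints involves no unknown boundary values.
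\end{remark}

A subsolution may exceed $h$ at an endpoint. The next lemma bends it down to $h$ in a thin layer and almost preserves the inequality.

\begin{lemma}\label{lem:key}
Assume (A1) and (A2). Let $v$ be a subsolution, $K\subset(a,b)$ compact and $\eta>0$. There are a Lipschitz function $\psi$ on $[a,b]$, a constant $L$ and a compact set $G\subset[a,b]\times\R$ that projects onto $[a,b]$, such that:
\begin{enumerate}[(a)]
\item $\psi\le v$ on $[a,b]$, $\psi\le h$ at $a$ and $b$, and $\psi\ge v-2\eta$ on $K$;
\item $\psi(x')\ge\psi(x)+p(x'-x)-L(x'-x)^2$ for $(x,p)\in G$ and $x'\in[a,b]$;
\item $H^-[\psi](x,p)\ge q\psi(x)-3\eta$ for $(x,p)\in G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=\|v\|+|h(a)|+|h(b)|+1$, $B=B(M)$ and $\Pi=\{p:|\kappa(p)|\le B+qM\}$. The interval $\Pi$ is unbounded above only if $\overline\kappa=0$, and below only if $\underline\kappa=0$.

\emph{Step 1: the shift.} Let $K_i$ consist of $a_i$ and of all $x\in[a,b]$ for which there are $y_n,y_n'\to x$ and $p_n\in\Pi$ with
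\[
H_i^+[v](y_n,p_n)>H_i^-[v](y_n',p_n)+\eta.
\]
This set is closed. If $x\in K_i\setminus\{a_i\}$, then $(p_n)$ is bounded by Lemma~\ref{lem:H}(iv). Passing to a limit point and using parts (i) and (iii) gives $|x-a_i|\in D_i$. By (A2), $K_1$ and $K_2$ are therefore disjoint.

Choose relatively open sets $O_i\supset K_i$ with disjoint closures. By compactness there is $\rho>0$ such that
\begin{equation}\label{eq:osc}
H_i^+[v](y,p)\le H_i^-[v](y',p)+\eta
\end{equation}
whenever $p\in\Pi$ and $y,y'\in[a,b]$ are both within $\rho$ of some $x\in[a,b]\setminus O_i$. Put
\begin{align*}
\sigma_1&=\sqrt{v(a)-h(a)}\ \text{ if }v(a)>h(a),&\sigma_1&=-1\ \text{ otherwise},\\
\sigma_2&=-\sqrt{v(b)-h(b)}\ \text{ if }v(b)>h(b),&\sigma_2&=1\ \text{ otherwise},
\end{align*}
and take a smooth function $\sigma$ with $\sigma=\sigma_i$ on $O_i$.

\emph{Step 2: the sup-convolution.} For small $\varepsilon>0$ and $x\in[a,b]$ define
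\[
\Psi(x)=\max_{y\in[a,b]}\Bigl\{v(y)-\Bigl(\frac{x-y}{\varepsilon}-\sigma(x)\Bigr)^2\Bigr\}.
\]
Let $y$ be any maximizer, and write
\[
\pi=\Bigl(\frac{x-y}{\varepsilon}-\sigma(x)\Bigr)^2,\qquad
p=-\frac2\varepsilon\Bigl(\frac{x-y}{\varepsilon}-\sigma(x)\Bigr).
\]
Comparison with $y=x$ shows that $\pi$ is bounded. Thus $|x-y|\le C\varepsilon$ for a constant $C\ge\|\sigma\|$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in all other variables.

For small $\varepsilon$, the distance from $x-\varepsilon\sigma(x)$ to $[a,b]$ is $\varepsilon d(x)$, where $d=d_1+d_2$ and
\[
d_1(x)=\Bigl(\sigma_1-\frac{x-a}{\varepsilon}\Bigr)^+,\qquad
d_2(x)=\Bigl(-\sigma_2-\frac{b-x}{\varepsilon}\Bigr)^+.
\]
The support of $d_i$ lies in $O_i$ and within $C\varepsilon$ of $a_i$. We have $\pi\ge d(x)^2$, and the point of $[a,b]$ nearest to $x-\varepsilon\sigma(x)$ is a competitor for $y$. By uniform continuity of $v$,
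\begin{equation}\label{eq:profile}
\Psi(x)=v(x)-d(x)^2+o(1),\qquad \pi=d(x)^2+o(1).
\end{equation}
In particular $\Psi(a_i)=\min\{v(a_i),h(a_i)\}+o(1)$, and $\|\Psi\|\le M$ for small $\varepsilon$.

If $v(a)\le h(a)$ and $x\in O_1$, then $\pi=o(1)$ and $\sigma(x)=-1$, so $y>x$. Hence $y=a$ is possible only if $v(a)>h(a)$. The same holds at $b$. Definition~\ref{def:visc} thus always applies and gives
\begin{equation}\label{eq:suby}
qv(y)\le H^+[v](y,p).
\end{equation}

\emph{Step 3: the jumps.} Put $s=\varepsilon\max\{\sigma_1,0\}$. We claim that, for all $r\ge0$,
\begin{align}
\Psi_1^-(x-r)&\ge v_1^+(y-r)-\pi-o(1)&&\text{if }x\in O_1,\label{eq:in}\\
\Psi_1^-(x-r)&\ge v_1^-(x-s-r)-\pi-o(1)&&\text{if }x\notin O_1.\label{eq:out}
\end{align}
Write $x'=x-r$, and let $y'$ be the argument on the right-hand side. Then $|x'-y'|\le C\varepsilon$. If $x'<a-C\varepsilon$, both claims follow from the uniform continuity of $h$. If $x'>a+C\varepsilon$, then $y'>a$ and $d(x')=d_2(x')\le d_2(x)$, so they follow from \eqref{eq:profile}. It remains to consider $|x'-a|\le C\varepsilon$.

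Suppose first that $v(a)\le h(a)$. If $x'<a$, the left-hand side is $h(a)+o(1)$, which suffices. If $x'\ge a$, it is $v(a)+o(1)$. In that case $v_1^+(y')=v(a)+o(1)$ in \eqref{eq:in}, because $y'>x'$. Likewise $v_1^-(y')=v(a)+o(1)$ in \eqref{eq:out}, because $y'=x'$.

Suppose next that $v(a)>h(a)$. Since $d_1^2\le\sigma_1^2=v(a)-h(a)$, the left-hand side is at least $h(a)-o(1)$. This proves \eqref{eq:in} for $y'<a$ and \eqref{eq:out} for $y'\le a$. In \eqref{eq:out} with $y'>a$ we have $d_1(x')=0$, and \eqref{eq:profile} applies. In \eqref{eq:in} with $y'\ge a$ we have
\[
\frac{x'-a}{\varepsilon}\ge\frac{x-y}{\varepsilon}\ge\sigma_1-\sqrt\pi .
\]
For $x'>a$ this gives $d_1(x')^2\le\pi$. For $x'\le a$ it gives $\pi\ge\sigma_1^2$, that is, $h(a)\ge v(a)-\pi$. Either way \eqref{eq:in} follows, and the claim is proved.

Now put $r=R_1(u)$, take expectations and optimize over $u$. If $x\notin O_1$, also use \eqref{eq:osc} for the points $y$ and $x-s$. For $i=1$ we obtain
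\begin{equation}\label{eq:Hi}
H_i^-[\Psi](x,p)\ge H_i^+[v](y,p)-\lambda_i\pi-\eta-o(1)\qquad\text{if }p\in\Pi.
\end{equation}
Reflecting the interval and changing the sign of $\sigma$ gives the analogues of \eqref{eq:in} and \eqref{eq:out} for upward jumps. These pass through an infimum just as well, so \eqref{eq:Hi} also holds for $i=2$.

\emph{Step 4: conclusion.} If $p\in\Pi$, then \eqref{eq:suby}, \eqref{eq:Hi} and $v(y)=\Psi(x)+\pi$ give
\[
H^-[\Psi](x,p)\ge qv(y)-\lambda\pi-2\eta-o(1)\ge q\Psi(x)-2\eta-o(1).
\]
If $p\notin\Pi$, then \eqref{eq:B} and \eqref{eq:suby} force $\kappa(p)>B+qM$. Hence $H^-[\Psi](x,p)\ge qM\ge q\Psi(x)$.

The function $x'\mapsto v(y)-((x'-y)/\varepsilon-\sigma(x'))^2$ touches $\Psi$ from below at $x$, with slope $\tilde p=p(1-\varepsilon\sigma'(x))$. Since $\sigma'=0$ wherever $d\ne0$, we have $|\tilde p-p|=2\sqrt\pi\,|\sigma'(x)|=o(1)$. Fix $\varepsilon$ small enough, let $G$ be the set of all pairs $(x,\tilde p)$, and put $\psi=\Psi-\eta$.

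The pairs $(x,y)$ form a compact set, so $G$ is compact. The touching functions have uniformly bounded first and second derivatives, which gives the Lipschitz property and (b). Part (a) follows from \eqref{eq:profile}. Part (c) follows from the estimates above and $H^-[\psi]\ge H^-[\Psi]-\lambda\eta$.
\end{proof}

\section{Characterization of the value}
\subsection{Existence of a viscosity solution}
We use the Lax--Friedrichs scheme, see \citet{CL}. Let $\ell=(b-a)/n$ and $x_j=a+j\ell$. For $v\in C[a,b]$ we look for a continuous function $w$, linear between the nodes, whose values $w_j=w(x_j)$ satisfy $w_0=h(a)$, $w_n=h(b)$ and
\begin{equation}\label{eq:LF}
qw_j=H^-[v]\Bigl(x_j,\frac{w_{j+1}-w_{j-1}}{2\ell}\Bigr)+\Lambda\,\frac{w_{j+1}-2w_j+w_{j-1}}{2\ell},\qquad0<j<n.
\end{equation}
The scheme is \emph{monotone}: its right-hand side is a nondecreasing function of the differences $w_{j\pm1}-w_j$. Solving for $w_j$ turns \eqref{eq:LF} into a fixed point equation for a contraction with constant $\Lambda/(\Lambda+q\ell)$. So there is a unique solution $\mathcal T_nv$. Evaluating \eqref{eq:LF} at extremal nodes of $\mathcal T_nv$ and of $\mathcal T_nv-\mathcal T_n\tilde v$ gives
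\begin{equation}\label{eq:contr}
\|\mathcal T_nv\|\le\max\{|h(a)|,|h(b)|,B(\|v\|)/q\},\qquad
\|\mathcal T_nv-\mathcal T_n\tilde v\|\le\frac\lambda q\|v-\tilde v\|.
\end{equation}

\begin{theorem}\label{thm:ex}
Under (A1), problem \eqref{eq:BI} has a viscosity solution.
\end{theorem}
\begin{proof}
\emph{Step 1: interior compactness.} Fix $v$, and let $M$ bound all $\|\mathcal T_nv\|$. Suppose that $(\mathcal T_nv)$ is not equicontinuous at some $z\in(a,b)$. Then there are $\gamma>0$ and, for arbitrarily large $n$, nodes $x<y$ arbitrarily close to $z$ with $|w(y)-w(x)|\ge\gamma$, where $w=\mathcal T_nv$. We treat the case $w(y)-w(x)\ge\gamma$. The other one is the same with negative slopes and $\underline\kappa$.

For large $p$, choose such nodes within $1/p$ of $z$ and with $p(y-x)\le\gamma/4$. Let $x'$ minimize $w(\xi)-p\xi$ over the nodes $\xi\le y$, and let $y'$ maximize it over the nodes $\xi\ge x$. Comparison with $x$ and $y$ shows that
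\[
x-2M/p\le x'<y,\qquad x<y'\le y+2M/p,\qquad w(y')-w(x')\ge\gamma/2 .
\]
Thus $x'$ and $y'$ are interior nodes and discrete local extrema. By monotonicity,
\[
H^-[v](x',p)\le qw(x'),\qquad qw(y')\le H^+[v](y',p).
\]
As $p$ is arbitrarily large, \eqref{eq:B} implies $\overline\kappa=0$. But then the inequality $H^+[v](y',p)-H^-[v](x',p)\ge q\gamma/2$ contradicts Lemma~\ref{lem:H}(iv).

By the Arzel\`a--Ascoli theorem, there is one subsequence along which $\mathcal T_nv$ converges locally uniformly on $(a,b)$ for all $v$ in a countable dense subset of $C[a,b]$. By \eqref{eq:contr} it does so for every $v$. Call the limit $\mathcal Tv$.

\emph{Step 2: the equation.} We follow \citet{BS}. Let $w=\mathcal Tv$, and let $w-\varphi$ have a local maximum at $x\in(a,b)$, which we may take to be strict. Then $\mathcal T_nv-\varphi$ has discrete local maxima at nodes $\xi_n\to x$. Monotonicity gives
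\[
q\,\mathcal T_nv(\xi_n)\le H^+[v](\xi_n,\varphi'(\xi_n))+O(\ell).
\]
By upper semicontinuity, $qw(x)\le H^+[v](x,\varphi'(x))$. In the same way $qw(x)\ge H^-[v](x,\varphi'(x))$ at local minima.

\emph{Step 3: the endpoints.} Suppose that $m=\liminf_{x\uparrow b}w(x)$ is smaller than $m'=\limsup_{x\uparrow b}w(x)$. Then $w$ has local maximum points tending to $b$ with values tending to $m'$, and local minimum points tending to $b$ with values tending to $m$. Step 2 with constant $\varphi$ and Lemma~\ref{lem:H}(ii) give $qm'\le qm$, a contradiction. The same applies at $a$. So $w$ extends continuously to $[a,b]$, and we identify it with this extension.

Let $x$ be an endpoint with $w(x)>h(x)$ at which $w-\varphi$ has a strict local maximum. Let $\bar w(y)$ be the upper limit of $\mathcal T_nv(\xi)$ as $n\to\infty$ along our subsequence and the node $\xi$ tends to $y$. Then $\bar w=w$ on $(a,b)$ and $\bar w(x)\ge w(x)$. Hence $\bar w-\varphi$ also has a strict local maximum at $x$. Along a further subsequence, $\mathcal T_nv-\varphi$ therefore has discrete local maxima at nodes $\xi_n\to x$ with $\mathcal T_nv(\xi_n)\to\bar w(x)>h(x)$. These nodes are eventually interior. As in Step 2,
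\[
qw(x)\le q\bar w(x)\le H^+[v](x,\varphi'(x)).
\]
The case $w(x)<h(x)$ is handled with the lower limit.

By \eqref{eq:contr}, $\mathcal T$ is a contraction of $C[a,b]$. Its fixed point is a viscosity solution.
\end{proof}

\subsection{Uniqueness and existence of the value}
We next turn subsolutions and supersolutions into strategies.

\begin{theorem}\label{thm:ver}
Assume (A1) and (A2). Let $K\subset(a,b)$ be compact and $\varepsilon>0$. If $v$ is a subsolution, player 1 has a sampled feedback that guarantees $v(x)-\varepsilon$ at every $x\in K$. If $v$ is a supersolution, player 2 has one that guarantees $v(x)+\varepsilon$ at every $x\in K$.
\end{theorem}
\begin{proof}
By symmetry it suffices to treat a subsolution. Take $\psi$ and $G$ from Lemma~\ref{lem:key}. For $u\in A_1$ the function
\[
\Phi_u(x,p)=\zeta(x)+c_1(u)p+I_1^-\psi(x,u)+H_2^-[\psi](x,p)-q\psi(x)
\]
is lower semicontinuous. By (c), the relatively open sets $\{\Phi_u>-4\eta\}$ cover $G$. By compactness there is $\rho>0$ such that every $(\bar x,\bar p)\in G$ admits $\bar u\in A_1$ with
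\begin{equation}\label{eq:Phi}
\Phi_{\bar u}(x',\bar p)>-4\eta\qquad\text{for }x'\in[a,b],\ |x'-\bar x|\le\rho.
\end{equation}
Let $\Delta\le1$ satisfy $\Lambda\Delta+\Delta^2\le\rho$. Divide $[a,b]$ into finitely many intervals of length at most $\Delta^2$. For each, choose $(\bar x,\bar p)\in G$ with $\bar x$ in the interval, and let $f$ equal the associated $\bar u$ on it. Outside $[a,b]$ let $f$ be constant. Player 1 uses the sampled feedback $(\Delta,f)$, and player 2 uses any control. Constants $C$ below may depend on $\psi$, $L$ and $G$, but not on $\Delta$, $x$ or the control.

Let $\hat\psi$ equal $\psi$ on $[a,b]$ and $h$ elsewhere. By (a), $\hat\psi$ agrees with $\psi_1^-$ and $\psi_2^-$ on their domains, and $h(X_\tau)\ge\hat\psi(X_\tau)$. Between claims, $t\mapsto\hat\psi(X_{t\wedge\tau})$ is Lipschitz. Denote its derivative by $\dot\psi_t$. The product rule and the compensation formula give
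\begin{equation}\label{eq:dynkin}
J(x)\ge\psi(x)+\E_x\int_0^\tau e^{-\delta t}Z_t\dd t,
\end{equation}
where
\[
Z_t=\dot\psi_t+\zeta(X_t)+I_1^-\psi(X_t,u^1_t)+I_2^-\psi(X_t,u^2_t)-q\psi(X_t),\qquad|Z_t|\le C.
\]

Consider $s=k\Delta<\tau$ and $s'=(s+\Delta)\wedge\tau$, and let $\bar x,\bar p,\bar u$ belong to the interval containing $X_s$. Suppose that no claim occurs in $(s,s+\Delta]$. By (b) and $|X_s-\bar x|\le\Delta^2$,
\[
\int_s^{s'}\dot\psi_t\dd t\ge\bar p\,(X_{s'}-X_s)-C\Delta^2
=\int_s^{s'}\bar p\,\bigl(c_1(\bar u)-c_2(u^2_t)\bigr)\dd t-C\Delta^2 .
\]
Together with the definition of $H_2^-$ and \eqref{eq:Phi}, this yields
\[
\int_s^{s'}Z_t\dd t\ge\int_s^{s'}\Phi_{\bar u}(X_t,\bar p)\dd t-C\Delta^2\ge-4\eta\Delta-C\Delta^2 .
\]
A claim occurs in $(s,s+\Delta]$ with probability at most $\lambda\Delta$, and then the integral is at least $-C\Delta$. Replacing $e^{-\delta t}$ by $e^{-\delta s}$ on this interval costs at most $Ce^{-\delta s}\Delta^2$. Summing over $k$ in \eqref{eq:dynkin}, we get
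\[
J(x)\ge v(x)-2\eta-(4\eta+C\Delta)(\delta^{-1}+\Delta),\qquad x\in K.
\]
Choose first $\eta$ and then $\Delta$ small.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item Every subsolution of \eqref{eq:BI} lies below every supersolution on $[a,b]$. There is exactly one viscosity solution $V\in C[a,b]$.
\item The game has a value: $\underline V=\overline V=V$ on $(a,b)$.
\item For every compact $K\subset(a,b)$ and $\varepsilon>0$, the players have sampled feedbacks that guarantee $V-\varepsilon$ and $V+\varepsilon$ on $K$. They form a $2\varepsilon$-Nash equilibrium for all initial points in $K$.
\item If $\overline\kappa\,\underline\kappa\ne0$, then $V$ is Lipschitz continuous.
\item The boundary values satisfy
\begin{align*}
\overline\kappa>0&\ \Rightarrow\ V(b)\ge h(b),&\underline\kappa>0&\ \Rightarrow\ V(b)\le h(b),\\
\overline\kappa<0&\ \Rightarrow\ V(a)\le h(a),&\underline\kappa<0&\ \Rightarrow\ V(a)\ge h(a).
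\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v$ be a subsolution and $w$ a supersolution. Theorem~\ref{thm:ver} and Lemma~\ref{lem:delay} give
\[
v\le\min\{\underline V,\overline V\}\le\max\{\underline V,\overline V\}\le w\qquad\text{on }(a,b).
\]
Together with continuity and Theorem~\ref{thm:ex}, this proves (i) and (ii). Part (iii) is Theorem~\ref{thm:ver} applied to $V$.

For (iv), put $C=q\|V\|+B(\|V\|)$. Suppose that $V(y)-V(x)>p(y-x)$ with $a<x<y<b$ and $p>0$. Choose $\varphi\in C^2(a,b)$ with $\varphi'\ge p$, with $\varphi'=p$ on $[x,y]$, and with $\varphi(a+)=-\infty$, $\varphi(b-)=\infty$. Then $V-\varphi$ has a local minimum in $(a,y)$ and a local maximum in $(x,b)$. By \eqref{eq:B} there are $p',p''\ge p$ with $\overline\kappa p'\le C$ and $\overline\kappa p''\ge-C$. Hence $|\overline\kappa|p\le C$. In the same way all difference quotients are at least $-C/|\underline\kappa|$.

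For (v), suppose that $V(b)<h(b)$. For large $p$, the minimum of $V(x)-px$ over $[a,b]$ is not attained at $a$. The supersolution inequality applies and gives $\overline\kappa p\le C$, so $\overline\kappa\le0$. The implications for $\underline\kappa>0$, $\overline\kappa<0$ and $\underline\kappa<0$ follow in the same way from the maximum of $V+px$, the maximum of $V-px$ and the minimum of $V+px$.
\end{proof}

\subsection{Monotone performance functionals}
Both conditions can be dropped if a larger lead is always better for player 1. We assume the following.
\begin{itemize}
\item[(M)] $h$ is constant on $(-\infty,a]$ and on $[b,\infty)$, $\zeta$ is nondecreasing, and $\delta h(a)\le\zeta\le\delta h(b)$.
\end{itemize}
This includes the discounted probability of exit at $b$, which is the functional used in the computations of \citet{ET}. If $h(a)=h(b)$, then $J$ is constant. Otherwise an affine change of $J$ lets us assume $h(a)=0$ and $h(b)=1$, as we now do.

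Let $S=[a,b]\cup\{-\infty,\infty\}$, $\zeta(-\infty)=0$ and $\zeta(\infty)=\delta$. For $x\in S$ and $z\in\R$, let $x\oplus z$ be $-\infty$, $x+z$ or $\infty$, according as $x+z$ lies below, in or above $[a,b]$. This is nondecreasing in both arguments. Let $\bar X_t=X_t$ if $X$ stays in $[a,b]$ on $[0,t]$. Otherwise let $\bar X_t=\pm\infty$ according to the side of the first exit. Then
\[
J(x)=\E_x\int_0^\infty e^{-\delta t}\zeta(\bar X_t)\dd t.
\]

Put $\bar c=\max\{\max c_1,\max c_2\}$ and fix $0<\Delta\le1/q$. For a Borel function $u:[0,\Delta]\to A_i$ define
\[
C_1^u(t)=\int_0^t(c_1(u_s)-\bar c)\dd s,\qquad C_2^u(t)=\int_0^t(\bar c-c_2(u_s))\dd s .
\]
The first function is nonincreasing and the second nondecreasing. Let $\mathcal M$ be the set of nondecreasing $w:S\to[0,1]$ with $w(-\infty)=0$ and $w(\infty)=1$. It is complete in the supremum norm. With $q_1=\delta+\lambda_1$, $q_2=\lambda_2$ and $v,w\in\mathcal M$, put
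\begin{gather*}
f_1^v(x,u)=\zeta(x)+\lambda_1\E\,v\bigl(x\oplus(-R_1(u))\bigr),\qquad
f_2^v(x,u)=\lambda_2\E\,v\bigl(x\oplus R_2(u)\bigr),\\
F_i^vw(x,u)=\int_0^\Delta f_i^v\bigl(x\oplus C_i^u(t),u_t\bigr)\dd t+(1-q_i\Delta)\,w\bigl(x\oplus C_i^u(\Delta)\bigr).
\end{gather*}
The one-player operators $P_1^vw=\sup_uF_1^vw(\cdot,u)$ and $P_2^vw=\inf_uF_2^vw(\cdot,u)$ preserve $\mathcal M$. The map $v\mapsto P_2^vv$ is nonexpansive. Hence $v\mapsto P_1^vP_2^vv$ is a contraction with constant $\lambda_1\Delta+1-q_1\Delta=1-\delta\Delta$. Let $W_\Delta$ be its fixed point.

\begin{theorem}\label{thm:mono}
Under (M), $\underline V=\overline V$ on $[a,b]$, for arbitrary treaties, premiums and claim distributions. In the normalization above,
\[
\sup_{[a,b]}|\underline V-W_\Delta|\le C\,q^2\Delta/\delta
\]
with an absolute constant $C$.
\end{theorem}
\begin{proof}
Write $W=W_\Delta$ and $U=P_2^WW$, so that $W=P_1^WU$. Put $\theta=q\Delta$. All constants in $O(\cdot)$ are absolute.

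\emph{Step 1: two comparisons.} Let $\gamma_i=\bar c-\max c_i$. At least one $\gamma_i$ is zero, and that player can choose $C_i^u=0$. In either case $U\le W+\theta$. Moreover, $C_1^u(\Delta)\le-\gamma_1\Delta$ and $C_2^u(\Delta)\ge\gamma_2\Delta$ for all $u$. Thus $W(z)\le U(z\oplus(-\gamma_1\Delta))+\theta$ and $U(z)\ge W(z\oplus\gamma_2\Delta)-\theta$. Combining these inequalities,
\begin{equation}\label{eq:wait}
W\bigl(z\oplus(-\gamma_1\Delta)\bigr)\ge W(z)-2\theta,\qquad U(z\oplus\gamma_2\Delta)\le W(z)+3\theta .
\end{equation}

Let $\xi$ be the path of $\bar X$ from $x$ under deterministic controls $u^1,u^2$ when no claim occurs, and write $C_i=C_i^{u^i}$. Then
\begin{equation}\label{eq:split}
(x\oplus C_1(t))\oplus C_2(t)\le\xi_t\le(x\oplus C_2(t))\oplus C_1(t).
\end{equation}
Indeed, if $\xi_t=-\infty$, then $x+C_1(s)+C_2(s)<a$ for some $s\le t$. So $x+C_1(t)<a$, and the left-hand side is $-\infty$. If $\xi_t$ is finite, the left-hand side is $\xi_t$ or $-\infty$. This proves the first inequality, and the second is analogous.

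\emph{Step 2: a strategy for player 1.} Enumerate a countable set $Q\subset[a,b]$ containing $a$, $b$, the rational points of $[a,b]$ and all discontinuities of $W$ and $U$. For $y\in Q$ choose $u^y$ with $F_1^WU(y,u^y)\ge W(y)-\theta^2$. For $x\in[a,b]$, let $y(x)$ be the first $y\in Q$ with $y\le x$ and $W(y)\ge W(x)-\theta^2$. This is a Borel function. Since $F_1^WU$ is nondecreasing in $x$,
\begin{equation}\label{eq:sel}
F_1^WU(x,u^{y(x)})\ge W(x)-2\theta^2 .
\end{equation}
In a period $(k\Delta,(k+1)\Delta]$ with $\bar X_{k\Delta}=x\in[a,b]$, player 1 follows $u^{y(x)}$ up to and including the first claim. For the rest of the period it uses a fixed maximizer of $c_1$, as it also does in periods that begin after absorption. This is a delayed strategy.

Let player 2 use any control. Condition on $\mathcal F_{k\Delta}$ and restart the clock. Up to the next claim both controls are deterministic functions $u^1,u^2$, with claim-free path $\xi$. There is no claim in the period with probability $e^{-\lambda\Delta}$. There is exactly one, belonging to player $i$ and falling into $\mathrm dt$, with probability $\lambda_ie^{-\lambda\Delta}\dd t$. Two or more claims have probability $O(\theta^2)$.

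If a single claim takes the state to $z$, the period ends at or above $z\oplus(-\gamma_1\Delta)$, by \eqref{eq:split}. Using \eqref{eq:wait} and $0\le\zeta\le\delta$, we obtain
\begin{multline}\label{eq:step}
\E\Bigl[\int_0^\Delta e^{-\delta t}\zeta(\bar X_t)\dd t+e^{-\delta\Delta}W(\bar X_\Delta)\Bigr]\\
\ge\int_0^\Delta\bigl(f_1^W(\xi_t,u^1_t)+f_2^W(\xi_t,u^2_t)\bigr)\dd t+(1-\theta)W(\xi_\Delta)-O(\theta^2).
\end{multline}
Put $x'=x\oplus C_1(\Delta)$. By \eqref{eq:split}, $\xi_t\ge x\oplus C_1(t)$ and $\xi_t\ge x'\oplus C_2(t)$. Insert the first bound in $f_1^W$ and the second in $f_2^W$ and $W$. Since $1-\theta=(1-q_1\Delta)(1-q_2\Delta)+O(\theta^2)$, the right-hand side of \eqref{eq:step} is at least
\[
\int_0^\Delta f_1^W(x\oplus C_1(t),u^1_t)\dd t+(1-q_1\Delta)F_2^WW(x',u^2)-O(\theta^2).
\]
Here $F_2^WW(x',u^2)\ge U(x')$, so by \eqref{eq:sel} this is at least $W(x)-O(\theta^2)$. For $x=\pm\infty$ the left-hand side of \eqref{eq:step} equals $W(x)$. Iterating over the periods, the errors add up to $O(\theta^2)/(1-e^{-\delta\Delta})$. Thus player 1 guarantees $W(x)-O(q^2\Delta/\delta)$.

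\emph{Step 3: a strategy for player 2.} Choose almost minimizing functions for $F_2^WW$ in the same way, now using $y\in Q$ with $y\ge x$ and $U(y)\le U(x)+\theta^2$. After a claim, player 2 uses a maximizer of $c_2$ for the rest of the period. By the second inequality in \eqref{eq:wait}, the reverse of \eqref{eq:step} holds with terminal terms $U(\bar X_\Delta)$ and $U(\xi_\Delta)$, the same $f_i^W$, and error $+O(\theta^2)$. By the upper bound in \eqref{eq:split} and $P_1^WU=W$, its right-hand side is at most
\[
F_2^WW(x,u^2)+O(\theta^2)\le U(x)+O(\theta^2).
\]
So player 2 guarantees $U(x)+O(q^2\Delta/\delta)$, and $U\le W+\theta$.

By Lemma~\ref{lem:delay}, both values lie within $O(q^2\Delta/\delta)$ of $W_\Delta$. Letting $\Delta\to0$ shows that they are equal.
\end{proof}

\section{Numerical approximation and examples}
\subsection{Convergence of the finite difference scheme}
By \eqref{eq:contr}, $\mathcal T_n$ has a unique fixed point $V_n$, which can be found by iteration. The scheme always imposes $h$ at the endpoints. The next result shows that one need not decide beforehand whether the value attains these data.

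\begin{theorem}
Under (A1) and (A2), $V_n\to V$ locally uniformly on $(a,b)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:key} to $V$, and put $m=\max_j(\psi-V_n)(x_j)$. If $m>0$, it is attained at an interior node $x_j$, and $\psi\le V_n+m+C\ell$ on $[a,b]$ with $C$ independent of $n$. Take $p$ with $(x_j,p)\in G$. By (b), $V_n(x_{j\pm1})-V_n(x_j)\ge\pm p\ell-L\ell^2$. Monotonicity, Lemma~\ref{lem:H}(i) and (c) yield
\[
qV_n(x_j)\ge H^-[V_n](x_j,p)-\Lambda L\ell\ge q\psi(x_j)-3\eta-\lambda m-C'\ell .
\]
Hence $\delta m\le3\eta+C'\ell$, and so $\limsup_n\sup_K(V-V_n)\le2\eta+3\eta/\delta$. Here $\eta$ is arbitrary. Since $H^+[V_n]=H^-[V_n]$, the opposite bound follows by symmetry.
\end{proof}

\subsection{A game without a value}\label{sec:novalue}
Let $[a,b]=[-1,1]$, $\lambda_1=\lambda_2=\delta=1$, $\zeta=1$ and $h=0$. The claims are exponential with mean $4$. Each insurer combines a proportional treaty with a fixed excess of loss cover:
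\begin{gather*}
A_i=[\tfrac12,1],\qquad r_i(y,u)=\min(uy,1),\\
c_1(u)=14+13(4u-3),\qquad c_2(u)=14+(4u-3).
\end{gather*}
The premium ranges are $[1,27]$ and $[13,15]$. Thus (A1) holds, as do all assumptions of \citet{ET}. However, $D_1=D_2=\{1\}$, so (A2) fails.

\begin{theorem}
In this game $\underline V(x)<2/3$ and $\overline V(x)\ge3/4$ for every $x\in(-1,1)$.
\end{theorem}
\begin{proof}
We have $J=\E\int_0^\tau e^{-t}\dd t=1-\E e^{-\tau}$.

Let player 2 choose the premium $15$ when $c_1(u^1_t)\le14$, and $13$ otherwise. Then the drift never vanishes. An absolutely continuous function has derivative zero almost everywhere on a level set, so $X$ spends zero time at $0$. A claim of size at least $2$ has retained size $1$ under every treaty. It ends the game if it hits player 1 while $X<0$, or player 2 while $X>0$. By compensation, $\E e^{-\tau}\ge e^{-1/2}J$. Hence $J\le1/(1+e^{-1/2})<2/3$.

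Now let player 1 choose $u^1_t$ by
\[
c_1(u^1_t)=c_2(u^2_t)-12\operatorname{sgn}(X_{t-}),\qquad\operatorname{sgn}0=0.
\]
Between claims, $X$ then moves to $0$ at speed $12$ and rests there, so this defines a strategy. Only a claim can end the game. This happens at rate at most $1$, and never from $0$. After time zero, and after each claim before $\tau$, the return to $0$ takes at most $1/12$. The $k$th claim time $T_k$ satisfies $\E e^{-T_k}=(2/3)^k$. Therefore
\[
\E e^{-\tau}\le\E\int_0^\tau e^{-t}\mathbf 1_{\{X_t\ne0\}}\dd t\le\frac1{12}\sum_{k\ge0}\Bigl(\frac23\Bigr)^k=\frac14 .\qedhere
\]
\end{proof}

\subsection{A discontinuous value}
Keep $\lambda_i=\delta=1$, $\zeta=1$ and $h=0$, and let $[a,b]=[0,3/2]$. The claims are uniform on $[1,2]$. Each insurer has the single treaty $\min(y,1)$, and the net premiums are equal. Then (A2) holds and (A1) fails.

From $x\in(1/2,1)$ every claim ends the game, so the value is $1/3$. From any other point the state stays in $[0,1/2]\cup[1,3/2]$ until exit, which occurs at rate $1$. The value there is $1/2$. Thus (A1) cannot be omitted from Theorem~\ref{thm:main}. The example also shows that the continuity statement in Lemma 3.2 of \citet{ET} needs an additional hypothesis.

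\begin{remark}
We do not know whether (A2) alone implies $\underline V=\overline V$ when both (A1) and (M) fail. Our strategies are $\varepsilon$-optimal, and we make no claim about exact saddle points.
\end{remark}

\end{document}
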